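# IDENTIFYING WHAT ACTIONS CHANGE FROM A POLICY THAT NEVER EXPLORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner asks a world model about actions that were not taken. Video of a deterministic demonstrator never pairs a state with two actions, so guarantees based on action excitation do not apply to it. We show that what the policy reads can replace exploration, and we determine when. The state is seen through an unknown smooth embedding, the transition is nonparametric with an unknown factor graph, and next-step variables may be dependent. For generic dynamics and a generic deterministic policy, the most finely factored models of the logs respond correctly to new actions if and only if two graph conditions hold. Every factor must leave out a surplus of read variables, and no state variable may be able to absorb an action. The responses are then correct on an open set of state–action pairs around the logs, and everywhere for analytic models, even when the learned variables stay mixed. If the policy reads all $n$ state variables, it suffices that every factor has fewer than $n$ inputs and fewer than $n$ outputs. We also cover Gaussian noise of unknown fixed covariance and, for conditionally independent variables, non-generic policies such as linear feedback.

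## 1 INTRODUCTION

A world model is useful because it can compare pushes of a cup that nobody has tried. Its training data, however, often come from a controller that applies one push in each situation. Such logs have a trivial explanation: the push does nothing, and the cup moves by itself in a way that depends on the state. This explanation predicts held-out logs as well as the true model does.

Identifiability results for latent world models exclude it by assuming exploration. Anonymous (2027) identifies which variables a policy reads and which its actions change, provided the action has a positive density at every state. Liu et al. (2026) compare several actions at one state. Zhang et al. (2026) identify linear Gaussian dynamics when the exploration variance $\sigma^2$ is positive. They also show that counterfactual error can exceed training error by a factor $1/\sigma^2$, and that identification fails at $\sigma=0$. Factored models can extrapolate beyond their training support (Pitis et al., 2022), but that guarantee starts from given state variables and parent sets. With deterministic video logs, the variables are unknown, and so is whether the action is a parent of anything (Appendix G). Our question is:

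*When does video of a policy that never explores reveal what other actions would have done?*

The answer depends on how the two roles studied by Anonymous (2027) fit together. A variable that the policy reads, but that a mechanism ignores, varies the action without otherwise disturbing that mechanism. Enough such variables reveal both that the action enters the mechanism and how it does. Within-step dependence adds an obstruction specific to learned states: the encoder can hide the *next* action inside a state variable.

Theorem 1 shows that these are the only two obstructions, for every factor graph. It needs no interventions and no assumed variation condition, and it does not require the state to be disentangled. Theorem 2 treats fixed-covariance Gaussian noise, which Anonymous (2027) excludes even under exploration. Theorem 3 treats conditionally independent variables under every policy that meets a rank condition.

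## 2 PROBLEM FORMULATION

**Interaction model.** Write $u\in\mathbb R^n$ for the current state, $a\in\mathbb R^m$ for the action, $z=(u,a)$ for the context, and $x$ for the next state. A frame is $g(u)$, where $g$ is a smooth ($C^\infty$) embedding. The policy is deterministic:
$$a_k=\pi_k(u_{R_k}),\qquad k\in[m],$$
where $R_k\ne\varnothing$ is the *read set* of action $k$. Put $R(B)=\bigcup_{k\in B}R_k$ and $\zeta(u)=(u,\pi(u))$. All logged contexts lie in $Z=\zeta(\mathbb R^n)$, a null subset of $\mathbb R^{n+m}$.

The next state has density
$$K(x\mid z)\propto\exp\big(\phi_0(x)+E(x,z)\big),\qquad E(x,z)=\sum_\alpha\phi_\alpha(x_{C_\alpha},z_{S_\alpha}).\tag{1}$$
Each of the finitely many *factors* $\alpha$ has outputs $C_\alpha\subseteq[n]$ and inputs $S_\alpha$. The inputs consist of state variables $P_\alpha\subseteq[n]$ and actions $A_\alpha\subseteq[m]$. Factors with several outputs create within-step dependence. For example, a causal mechanism has as outputs its own variable and its within-step parents.

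**Process conditions.** The potentials are smooth, (1) is normalizable, and the initial state has a positive density. The policy is smooth with bounded gradient. All $C_\alpha$ and $S_\alpha$ are nonempty. In the true model, every state variable is an output of some factor and an input of some factor. No true factor has both its outputs and its inputs contained in those of another, since such a pair can be merged.

**Candidates.** A *candidate* is a model of the form (1) that reproduces the law of the logged frames and actions. It has its own factors, its own smooth potentials, and its own embedding $\hat g$ of $\mathbb R^n$ onto the same frames. Its policy is unrestricted. The diffeomorphism $h=\hat g^{-1}\circ g$ sends true states to learned ones. In true coordinates, the candidate has a kernel $\hat K$ with
$$\hat E(x,z)=\sum_\beta\hat\phi_\beta\big(h(x)_{\hat C_\beta},\,h(u)_{\hat P_\beta},\,a_{\hat A_\beta}\big).$$
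Let $\lambda=\hat\phi_0\circ h+\log|\det Dh|-\phi_0$. Reproducing the logs means that, for a smooth function $\kappa$,
$$E(x,\zeta(u))-\hat E(x,\zeta(u))=\lambda(x)+\kappa(u).\tag{2}$$

**Definition 1 (Correct responses).** A candidate is *correct near the logs* if $\hat K(\cdot\mid z)=K(\cdot\mid z)$ on an open subset of $\mathbb R^{n+m}$ that contains a dense subset of $Z$.

By continuity, such a candidate has the true action derivatives of the score $\nabla_x\log K$, of every order, at every logged context. If both scores are real analytic, then $\hat K=K$ everywhere, and the candidate evaluates every policy correctly.

**Example (pushing a cup).** We adapt the example of Anonymous (2027). The state consists of position $p$, velocity $v$, and contact force $c$. The factor for the next position has inputs $(p,v)$, that for the next velocity has $(v,a)$, and that for the next force has $(c,a)$. We will vary the read set and the within-step dependence.

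## 3 IDENTIFYING ACTION RESPONSES WITHOUT EXPLORATION

### 3.1 WHAT CAN HIDE A RESPONSE

Suppose the push is $\pi(p,c)$. Changing $p$ at fixed $c$ varies the push received by the force factor. Yet the force could equally well be responding to $p$ directly. If the push is $\pi(p,v,c)$, we can also move $(p,v)$ along a level set of $\pi$. The force factor stays constant along it, which a generic direct dependence on $(p,v)$ would not do. A factor therefore needs to leave out *more* read variables than it has action inputs.

The second obstruction arises because the next action $\pi(x)$ is a function of the next frame. An encoder can store $c+\varepsilon\pi(p,v,c)$ in place of $c$. This adds no within-step dependence if $c$ always appears together with the read variables. A factor that also receives the push can subtract $\varepsilon a$ to recover $c$. The subtraction is right on the logs and wrong for every other push.

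**Definition 2 (Surplus and absorption).** The *surplus condition* holds if
$$|R(B)\setminus P_\alpha|>|B\cap A_\alpha|\qquad\text{for every factor }\alpha\text{ and every nonempty }B\subseteq[m].\tag{3}$$
Let $D_l=\bigcap_{\alpha:\,l\in C_\alpha}C_\alpha$. Variable $l$ *absorbs* action $k$ if $R_k\subseteq D_l$ and every factor with $l\in P_\alpha$ has $k\in A_\alpha$.

The set $D_l\setminus\{l\}$ is a factor-graph version of the intimate neighbors of Zhang et al. (2024). Enlarging a read set never creates either obstruction.

### 3.2 ASSUMPTIONS AND ESTIMATION CRITERION

Some form of faithfulness is needed, because the do-nothing model always fits the logs. We use random perturbations of the true model.

A sequence of smooth functions $(b_j)$ *interpolates* if its finite linear combinations can match any prescribed derivatives, up to any finite order, at any finite set of points. To *perturb* $f$ is to replace it by $f+\sum_jc_jb_j$, where the $c_j\in[-\delta_j,\delta_j]$ are independent and have densities. The $\delta_j$ must be small enough that each series $\sum_j\delta_j|\partial^\gamma b_j|$ converges locally uniformly and the process conditions persist.

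**Assumption 1 (Generic model).** Starting from an arbitrary model, each $\phi_\alpha$ with $\alpha\neq0$ and each $\pi_k$ is perturbed independently, as a function of its own arguments. *Generically* means with probability one.

Sines and cosines with rational frequency vectors $\nu_j$ interpolate. Indeed, the Fourier transform of a nonzero combination of point derivatives cannot vanish on a dense set. Taking $\delta_j=\epsilon2^{-j}e^{-|\nu_j|^2}$ gives arbitrarily small perturbations that preserve analyticity. Candidates are not assumed to be generic.

On the logs, factor $\alpha$ has arguments $\omega_\alpha(x,u)=(x_{C_\alpha},\zeta_{S_\alpha}(u))$. Their differentials span
$$\Omega_\alpha=V_\alpha\oplus W_\alpha,\qquad V_\alpha=\operatorname{span}\{dx_i:i\in C_\alpha\},\quad W_\alpha=\operatorname{span}\{d\zeta_e:e\in S_\alpha\}.$$
For a candidate, define $\hat\Omega_\beta=\hat V_\beta\oplus\hat W_\beta$ in the same way from $\hat\omega_\beta=(h(x)_{\hat C_\beta},h(u)_{\hat P_\beta},\pi(u)_{\hat A_\beta})$. A *box* is a product of two nonempty open sets, one for $x$ and one for $u$. One factor is *covered* by another on a box if its span is contained in the other's throughout the box.

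**Estimation criterion (Finest factorization).** A model *refines* another if every box contains a box on which each factor of the first is covered by a factor of the second. Select the *finest* candidates, meaning those that refine every candidate.

The criterion has a counting version. The *size* of a factor is its number of outputs plus inputs. A model's *profile* lists its sizes in decreasing order, padded with zeros, and profiles are compared lexicographically.

### 3.3 EXACT CONDITIONS FOR IDENTIFICATION

**Theorem 1 (Identification without exploration).** *Fix any factor graph and read sets as in Section 2. Generically:*

*(a) The true model is finest.*

*(b) Every finest candidate is correct near the logs if and only if the surplus condition holds and no variable absorbs an action. Otherwise, some finest candidate already has a wrong first action derivative of the score at logged contexts.*

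*(c) Under the surplus condition, every candidate whose profile is at most the true profile is finest. In particular, every candidate with the smallest profile is finest.*

Part (a) holds for all graphs, so the criterion never discards the truth. When identification fails, the selected models disagree with one another.

**Policies that read everything.** If every $R_k=[n]$, then (3) says $|S_\alpha|<n$, and absorption requires a factor with $n$ outputs. One generic deterministic policy therefore suffices whenever *every factor has fewer than $n$ inputs and fewer than $n$ outputs*.

**Responses that survive mixing.** Table 1 applies the theorem to the cup. In its third row, a candidate that stores $p+v$ in place of $p$ is finest, and its responses are still correct.

Table 1: Four versions of the cup.

| Outputs of the three factors | Policy reads | Responses |
|---|---|---|
| $\{p\},\{v\},\{c\}$ | $p,c$ | not identified: the force factor has no surplus |
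| $\{p\},\{v\},\{c\}$ | $p,v,c$ | identified |
| $\{p,v\},\{v\},\{c\}$ | $p,v,c$ | identified, although variables stay mixed |
| $\{p\},\{v\},\{p,v,c\}$ | $p,v,c$ | not identified: force absorbs the push |

Neither a different count of factor sizes nor a stronger genericity requirement on the potentials removes the failures.

**Proposition 1 (Equally simple rivals).** *If either condition of Theorem 1(b) fails, the following holds for a nonempty set of policies that is open under uniform perturbation of the gradient. Generic true potentials admit a candidate with the same profile and different first-order responses, whose potentials are themselves perturbed functions in the sense of Assumption 1.*

Identification is also stable within an analytic architecture, such as a fixed tanh network with bounded weights. Write $s=\nabla_x\log K$.

**Corollary 1 (Stability).** *Let the true model be generic, satisfy both conditions, and have analytic $\pi$ and $s$. Let $\theta\in[0,1]^d$ index models on the same frames, with profiles at most the true one. Suppose their scores $s_\theta(x,z)$, in true coordinates, are jointly analytic in $(\theta,x,z)$. For every $\rho$ there are $C,\gamma>0$ such that, for all $\theta$,*
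$$\max_{|x|,|z|\le\rho}|s_\theta-s|(x,z)\le C\Big(\max_{|x|,|u|\le1}|s_\theta-s|(x,\zeta(u))\Big)^{\gamma}.$$

Thus error on logged actions controls error on other actions, with no exploration noise.

## 4 GAUSSIAN NOISE AND NON-GENERIC POLICIES

### 4.1 FIXED-COVARIANCE GAUSSIAN TRANSITIONS

Gaussian potentials are not generic in (1), so they need their own argument. Let
$$x_i=\mu_i(z_{S_i})+\varepsilon_i\quad(i\in[n]),\qquad\varepsilon\sim\mathcal N(0,\Sigma),\tag{4}$$
where $\Sigma\succ0$ is unknown and may be dense. The $S_i$ are nonempty and the $P_i$ cover $[n]$. Candidates also have the form (4), and Assumption 1 now perturbs the $\mu_i$ and $\pi_k$.

**Theorem 2 (Gaussian noise).** *Under the surplus condition, generically, every candidate with the fewest edges $\sum_j|\hat S_j|$ is correct near the logs. Its graph is the true one up to a permutation $\tau$: $\hat P_{\tau(i)}=\tau(P_i)$ and $\hat A_{\tau(i)}=A_i$. If the surplus condition fails, Proposition 1 holds in this class.*

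### 4.2 CONDITIONALLY INDEPENDENT VARIABLES

A demonstrator may be linear, or tuned to the dynamics, and hence not generic. Call a state $u$ *regular* if, for every $\alpha$, the differentials $d\zeta_e(u)$ with $e\in S_\alpha$ are linearly independent and their span contains no other $d\zeta_e(u)$. Regular states form an open set.

**Theorem 3 (Every regular policy).** *In (1), let $\phi_0=0$ and let there be one factor per variable, with $C_i=\{i\}$. For generic potentials, the following holds simultaneously for all policies whose regular states are dense. The true model is finest. Every finest candidate recovers each state variable up to a permutation and a scalar diffeomorphism, and has the true read sets and input sets. Moreover,*
$$\hat K(\cdot\mid z)=K(\cdot\mid z)\quad\text{whenever }z_{S_i}\in\zeta_{S_i}(\mathbb R^n)\text{ for all }i.$$
*For a regular linear policy, this covers every $z\in\mathbb R^{n+m}$.*

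## 5 CONCLUSION

A world model can learn what actions do without ever seeing two actions at one state. The variation it needs comes from variables that the demonstrator reads and a mechanism ignores. For generic models, a surplus of such variables and the absence of absorption are exactly what the finest factorizations need in order to respond correctly. Appendix H states the limits of these results.

## A GENERICITY AND COMMON MULTIPLES

**Where to look.** Appendix B proves Theorem 1(a) and (c). Appendices C and D prove the "if" part of (b). Appendix E proves the converse and Proposition 1. Appendix F proves the remaining results.

We use Hall's marriage theorem and Sard's theorem. We also use the standard facts that semialgebraic sets are finite unions of submanifolds, and that their projections are semialgebraic of no larger dimension. The *$r$-jet* of a function at a point lists its derivatives of order at most $r$ there.

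**Lemma 1 (Avoidance).** *Let $f_1,\dots,f_s$ be independently perturbed. Let $\theta$, in an open set $\Theta\subseteq\mathbb R^d$, smoothly specify finitely many distinct points in the domain of each $f_i$. Let $J(\theta)$ collect the $r$-jets at those points. Then each $J(\theta)$ has a density. If $Y$ is a finite union of submanifolds of codimension greater than $d$, then almost surely $J(\theta)\notin Y$ for all $\theta$.*

*Proof.* Let $\Theta_M$ be the set of $\theta$ for which the first $M$ coefficients of the $s$ series can produce every jet vector. These sets are open, and by interpolation they cover $\Theta$. Condition on all later coefficients.

For $\theta\in\Theta_M$, the vector $J$ is a surjective affine function of the remaining coefficients $c\in\mathbb R^{sM}$, so it has a density. Also, $(\theta,c)\mapsto J$ is a submersion on $\Theta_M\times\mathbb R^{sM}$. The preimage of $Y$ has dimension less than $sM$, so its projection to $c$ is null. The exceptional event is a projection of a $\sigma$-compact set and hence measurable. Fubini's theorem and a union over $M$ finish the proof. ∎

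Call a set $T$ of inputs *matchable* if its actions $k$ can be assigned distinct variables $l\in R_k$ that are not in $T$. Delete from $D\zeta_T$ the rows and columns of the state variables in $T$. Some minor using all remaining rows is a nonzero polynomial in the entries $\partial_l\pi_k$ exactly when $T$ is matchable. Hence a set that is not matchable never has full row rank. By Lemma 1, generically every matchable set has full row rank at all rational states, and so on a dense open set.

**Lemma 2 (Surplus gives regularity).** *Under (3), $S_\alpha\cup\{e\}$ is matchable for every $\alpha$ and every input $e$. Hence regular states are generically dense.*

*Proof.* We check Hall's condition. If $e$ is a state variable $l$ and $\varnothing\neq B\subseteq A_\alpha$, then $|R(B)\setminus(P_\alpha\cup\{l\})|\ge|B|$ by (3). If $e$ is an action $k$ and $\varnothing\neq B\subseteq A_\alpha\cup\{k\}$, then $|R(B)\setminus P_\alpha|\ge|B\cap A_\alpha|+1\ge|B|$. ∎

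A function on a box is *separable* if it is a finite sum of products $f_1(x)f_2(u)$ of smooth functions. It is *admissible* if it is a quotient of separable functions with a nowhere-zero denominator. Admissible functions are closed under sums, products, derivatives, and division by nowhere-zero members. For an operator $L=\sum_{|\gamma|\le r}c_\gamma\partial^\gamma$ of order $r$, the principal symbol is $\sigma_L(\xi)=\sum_{|\gamma|=r}c_\gamma\xi^\gamma$.

**Lemma 3 (Common multiples).** *Let $X_1,\dots,X_s$ be nowhere-zero vector fields with admissible coefficients on a box. On a smaller box there are operators $L,L_1,\dots,L_s$ with admissible coefficients, and integers $e_j\ge1$, such that*
$$L=L_jX_j\ \text{ for every }j,\qquad\sigma_L=\prod_j\sigma_{X_j}^{e_j}.$$
*The same holds for nonzero vector fields with coefficients in a field with commuting derivations.*

*Proof.* Start from $X_1$. Suppose $Q$ works for the earlier fields, and let $X$ be the next one. Put $Q_0=Q$ and $Q_{i+1}=XQ_i-Q_iX$. Every $Q_i$ has order at most that of $Q$. By induction, $X^iQ-Q_i$ is a left multiple of $X$.

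The $Q_i$ are therefore coefficient vectors of one fixed length. Take the least $e$ for which $Q_0,\dots,Q_e$ are linearly dependent at every point. Then $e\ge1$, since $\sigma_Q\neq0$. On a smaller box, some maximal minor of $Q_0,\dots,Q_{e-1}$ is nowhere zero. Cramer's rule gives $Q_e=\sum_{i<e}c_iQ_i$ with admissible $c_i$. The operator
$$\Big(X^e-\sum_{i<e}c_iX^i\Big)Q$$
is a left multiple of both $Q$ and $X$, and its principal symbol is $\sigma_X^e\sigma_Q$. Over a field, use linear dependence over that field; no shrinking is needed. ∎

## B THE TRUE FACTORIZATION IS FINEST

### B.1 GENERIC POTENTIALS SATISFY NO SEPARABLE EQUATION

**Lemma 4.** *For generic potentials, the following holds for every smooth $\zeta$ such that no $\zeta_{S_\alpha}$ is constant on a nonempty open set. If*
$$\sum_\alpha\sum_{|\gamma|\le r}c_{\alpha\gamma}\cdot(\partial^\gamma\phi_\alpha)\circ\omega_\alpha=0\tag{B.1}$$
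*on a box, with admissible $c_{\alpha\gamma}$, then all $c_{\alpha\gamma}$ vanish on that box.*

*Proof.* Suppose not. Clear denominators, and shrink the box so that one coefficient is nowhere zero. Write all coefficients using $\rho$ products $f_1(x)f_2(u)$ in total, and take $N>2\rho+2n+m$.

Choose $x^1,\dots,x^N$ that differ pairwise in every coordinate. Choose $u^1,\dots,u^N$ so that the contexts $z^q=\zeta(u^q)$ have pairwise distinct $S_\alpha$-parts for every $\alpha$. This is possible within the box because the level sets of $\zeta_{S_\alpha}$ are closed and nowhere dense. Each potential is now evaluated at $N^2$ distinct points, specified by $\theta=(x^p,z^q)_{p,q}\in\mathbb R^{N(2n+m)}$.

Equation (B.1) gives $N^2$ nontrivial linear equations on disjoint groups of entries of $J(\theta)$. Their coefficients are polynomials in the $2\rho N$ values $f_1(x^p)$ and $f_2(u^q)$. Letting these values vary, we find that $J(\theta)$ lies in a semialgebraic set of codimension at least
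$$N^2-2\rho N>N(2n+m).$$
This set depends only on discrete data, and not on $\zeta$ or on the functions $f_1,f_2$. There are countably many such sets, and Lemma 1 excludes them all. ∎

### B.2 PROOF OF THEOREM 1(a)

A generic policy has $d\pi_k\ne0$ on a dense set, so Lemma 4 applies. Fix a candidate and a box, and shrink the box so that all spans have constant dimension. It suffices to show that a given true factor $\alpha$ is covered on some smaller box, since we can then treat the factors in turn.

Suppose it is not. For each candidate factor $\beta$ in turn, there is a point of the current box where $V_\alpha\not\subseteq\hat V_\beta$ or $W_\alpha\not\subseteq\hat W_\beta$. By constant rank, on a smaller box there is a vector field $X_\beta$ with
$$X_\beta\hat\omega_\beta=0,\qquad X_\beta\omega_\alpha\ne0\ \text{ everywhere}.$$
Its directions and coefficients involve only $x$ or only $u$, so its coefficients are admissible. Add two more fields: $\partial_{x_i}$ with $i\in C_\alpha$, and $\partial_{u_l}$ with $\partial_{u_l}\zeta_{S_\alpha}\ne0$ on a smaller box. They annihilate $\kappa$ and $\lambda$, respectively.

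Let $L$ be the common multiple of all these fields from Lemma 3. It annihilates $\lambda$, $\kappa$, and every term of $\hat E(x,\zeta(u))$. By (2), it annihilates $E(x,\zeta(u))$. For every true factor $\alpha'$, the chain rule gives
$$L(f\circ\omega_{\alpha'})=\sum_\gamma c_{\alpha'\gamma}\cdot(\partial^\gamma f)\circ\omega_{\alpha'},$$
with admissible coefficients that do not depend on $f$. Lemma 4 makes all of them zero. Thus $L(f\circ\omega_\alpha)=0$ for *every* smooth $f$.

At one point of the box, choose $\xi$ with $\xi\cdot X_j\omega_\alpha\ne0$ for all our fields $X_j$. There, $e^{-t\xi\cdot\omega_\alpha}L\,e^{t\xi\cdot\omega_\alpha}$ is a polynomial in $t$ with leading coefficient $\prod_j(\xi\cdot X_j\omega_\alpha)^{e_j}\neq0$. This is a contradiction. ∎

Refinement is transitive. Consequently, a candidate is finest exactly when it refines the true model.

### B.3 PROOF OF THEOREM 1(c)

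At a regular state, $\dim\Omega_\alpha$ equals the size of $\alpha$, and
$$\Omega_\alpha\subseteq\Omega_{\alpha'}\ \Longrightarrow\ C_\alpha\subseteq C_{\alpha'}\text{ and }S_\alpha\subseteq S_{\alpha'}\ \Longrightarrow\ \alpha=\alpha'.\tag{B.2}$$
Every box contains one with regular states on which the true factors are covered. Work on it, by descending induction on $s$. Suppose the factors of size greater than $s$ in the two models are in a bijection that preserves sizes and spans.

By (B.2), none of these covers a true factor of size $s$. Such a factor is thus covered by a candidate factor of size at most $s$. By dimension, that factor has size $s$ and the same span. Distinct true factors give distinct candidate factors, and the bound on the profile allows no further candidate factor of size $s$. This completes the induction, so the candidate refines the true model. ∎

**Remark 1 (Causal mechanisms).** Parts (a), (c), and the "if" part of (b) use genericity of the potentials only through Lemma 4. That lemma also holds when the potentials are log conditional densities along a within-step DAG. Perturb each density by an interpolating sequence of compactly supported functions that integrate to zero in its own variable, keeping it positive. Jets of a positive function and of its logarithm are related by a diffeomorphism, so Lemma 1 still applies. These parts therefore cover generic causal mechanisms too, after nested factors are merged.

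## C RELATIONS THAT HOLD ONLY ON THE LOGS

A sum of functions of the input sets might vanish on $Z$ without vanishing nearby. An example is $a-u_1-u_2$ when $\pi=u_1+u_2$. We show that generic policies admit no such relation. Assume (3) throughout this appendix.

**Lemma 5 (No hidden relation).** *For an action $k$, let $\mathcal T_k$ consist of the sets $S_\alpha$ and all sets $D$ of state variables with $R_k\not\subseteq D$. For a generic policy, if a sum of smooth functions $\Phi(z)=\sum_{T\in\mathcal T_k}f_T(z_T)$ vanishes on a relatively open subset of $Z$, then so does $\partial_{a_k}\Phi$.*

*Proof. An operator for almost all policies.* Introduce an indeterminate $y_{k'\gamma}$ for each derivative $\partial^\gamma\pi_{k'}$ in the variables $R_{k'}$. Let $\mathbb F$ be the field of rational functions in these indeterminates, with commuting derivations $\partial_l$ that mimic differentiation.

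For each $T\in\mathcal T_k$, pick $l\in R_k$ that is not in $T$. For $T=S_\alpha$, it exists by (3) with $B=\{k\}$. The set $T\cup\{l\}$ is matchable by Lemma 2, or trivially if $T$ contains no action. So there is a vector field $X_T$ over $\mathbb F$ with $X_T\zeta_T=0$ and $X_Tu_l=1$. Choose a real vector $\xi$, supported on $R_k$, with $\sigma_{X_T}(\xi)\ne0$ for all $T$.

Lemma 3 gives $L=L_TX_T$ of some order $r\geq1$, with $\sigma_L(\xi)\ne0$. Let $\Delta$ be the product of all denominators in $L,L_T,X_T$ and the numerator of $\sigma_L(\xi)$. It is a nonzero polynomial in derivatives of order at most some $r'\ge r$.

Fix $u^0$, and substitute any policy whose jet at $u^0$ has $\Delta\neq0$. Substitution commutes with differentiation, so the operator identities hold near $u^0$. Put $w(u)=(\xi\cdot(u-u^0))^r$. For all smooth $f$ and $G$,
$$L(f\circ\zeta_T)=0,\qquad L(Gw)(u^0)=r!\,G(u^0)\,\sigma_L(\xi)|_{u^0},\qquad\sigma_L(\xi)|_{u^0}\ne0.\tag{C.1}$$

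*Policies with a relation form a null set.* Let $\Pi$ be the space of polynomial policies of degree at most $r'$ with the given read sets. Let $\mathcal B$ be the set of pairs $(\pi,(f_T))$, with $\pi\in\Pi$ and polynomials $f_T$ of degree at most $r$, such that:

- $\sum_Tf_T\circ\zeta_T$ has zero $r$-jet at $u^0$;
- $G=\sum_T(\partial_{a_k}f_T)\circ\zeta_T$ is nonzero at $u^0$.

This set is semialgebraic. Suppose its projection to $\Pi$ has positive measure. By Sard's theorem, one of the manifolds composing $\mathcal B$ has a point where $\Delta\ne0$ and the projection is a submersion. It therefore has a tangent vector $(\dot\pi,(\dot f_T))$ with $\dot\pi_k=w$ and all other $\dot\pi_{k'}=0$. Differentiating the first condition along this vector shows that
$$\sum_T\dot f_T\circ\zeta_T+Gw$$
has zero $r$-jet at $u^0$. Applying $L$ at $u^0$ gives zero, which contradicts (C.1). So the projection of $\mathcal B$ is null.

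By Lemma 1, the $r'$-jet of a generic policy avoids this null set at every rational $u^0$. If the lemma failed, $(\partial_{a_k}\Phi)\circ\zeta$ would be nonzero at some rational $u^0$. The Taylor polynomials of $\pi$ and of the $f_T$ would then give a point of $\mathcal B$. ∎

A *rectangle* is a product of open intervals in $\mathbb R^{n+m}$.

**Lemma 6 (Extension off the logs).** *Let the policy be generic, let $u^0$ be regular, and let $Q$ be a rectangle around $z^0=\zeta(u^0)$. There is a rectangle $Q'\ni z^0$ such that every sum $\Phi=\sum_\alpha f_\alpha(z_{S_\alpha})$ of smooth functions on $Q$ that vanishes on $Z\cap Q$ also vanishes on $Q'$.*

*Proof.* Partial derivatives of $\Phi$ are sums of the same form. Action derivatives vanish on $Z\cap Q$ by Lemma 5, and state derivatives then vanish there by the chain rule. By induction, all derivatives of $\Phi$ vanish on $Z\cap Q$.

For a set $T$ of inputs, write $\partial_T=\prod_{e\in T}\partial_e$. We show by descending induction on $|T|$ that $\partial_T\Phi$ vanishes on a rectangle around $z^0$ that does not depend on $\Phi$. This is immediate if $T$ lies in no $S_\alpha$.

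Otherwise, by induction, every $\partial_e\partial_T\Phi$ with $e\notin T$ vanishes on a rectangle $Q_1$. On $Q_1$, the function $\partial_T\Phi$ therefore depends only on $z_T$. It vanishes on $Z\cap Q_1$, whose projection contains a neighborhood of $z^0_T$ because $\zeta_T$ is a submersion at $u^0$. Hence it vanishes on a smaller rectangle. The case $T=\varnothing$ is the claim. ∎

## D THE TWO CONDITIONS ARE SUFFICIENT

Assume surplus and no absorption. Fix a finest candidate and a nonempty open set $U$ of states.

### D.1 LOCAL MATCHING

Each model refines the other. So every box contains one with regular states on which both coverings hold. There, $\Omega_\alpha\subseteq\hat\Omega_\beta\subseteq\Omega_{\alpha'}$ forces equality, by (B.2).

Apply this to the box $U\times\mathbb R^n$, obtaining a box with $x$-side $U_1$. Then apply it to $\mathbb R^n\times U_1$. Since the same $h$ encodes both frames, we obtain a nonempty open set of regular states in $U$ on which:

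1. For each $\alpha$, $\operatorname{span}\{du_l:l\in C_\alpha\}=\operatorname{span}\{dh_j:j\in\hat C(\alpha)\}$ for some set $\hat C(\alpha)$.
2. Each $W_\alpha$ equals some $\hat W_\beta$. Write $\hat P(\alpha)$ for that $\hat P_\beta$.
3. Each $\hat W_\beta$ lies in some $W_\alpha$.

By regularity, $\hat W_\beta\subseteq W_\alpha$ implies $\hat A_\beta\subseteq A_\alpha$. Fix $u^0$ in this open set and work near $z^0=\zeta(u^0)$.

### D.2 LIFTING THE LEARNED VARIABLES

Suppose $dh_j\in W_\alpha$ near $u^0$. Since $\zeta_{S_\alpha}$ is a submersion, $h_j=f_j\circ\zeta$ for a smooth function $f_j$ of $z_{S_\alpha}$. Lifts obtained from different $\alpha$ agree on $Z$, so by Lemma 6 they agree near $z^0$.

Pullback by $\zeta$ maps $\operatorname{span}\{dz_e:e\in S_\alpha\}$ isomorphically onto $W_\alpha$. By property 2, the $df_j$ with $j\in\hat P(\alpha)$, together with some $da_k$, span the former space. Put $\eta_j=\sum_l\partial_{u_l}f_j(z^0)\,du_l$. Dropping the action components gives
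$$\operatorname{span}\{\eta_j:j\in\hat P(\alpha)\}=\operatorname{span}\{du_l:l\in P_\alpha\}.\tag{D.1}$$
The $P_\alpha$ cover $[n]$. Hence all $n$ learned variables have lifts, and $\eta_1,\dots,\eta_n$ is a basis.

### D.3 NO LIFT CONTAINS AN ACTION

Fix $k$, and let $I$ be the set of $j$ such that $\partial_{a_k}f_j=0$ on $Z$ near $z^0$. We show that every $du_l$ lies in $\operatorname{span}\{\eta_j:j\in I\}$. Since $l$ does not absorb $k$, there are two cases.

*Some factor has $l\in P_\alpha$ and $k\notin A_\alpha$.* Then $\hat P(\alpha)\subseteq I$, and (D.1) applies.

*$R_k\not\subseteq D_l$.* Write $D=D_l$ and $\hat D=\bigcap_{\alpha:\,l\in C_\alpha}\hat C(\alpha)$. The $dh_j$ form a basis, so intersecting the spaces in property 1 gives
$$\operatorname{span}\{dh_j:j\in\hat D\}=\operatorname{span}\{du_i:i\in D\}.$$
Thus $|\hat D|=|D|$, and each $h_j$ with $j\in\hat D$ is locally a function of $u_D$. Apply Lemma 5 to $f_j(z)-h_j(u)$. It gives $\partial_{a_{k'}}f_j=0$ on $Z$ for every $k'$ with $R_{k'}\not\subseteq D$. In particular, $\hat D\subseteq I$. By the chain rule at $u^0$,
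$$\eta_j=dh_j-\sum_{k':\,R_{k'}\subseteq D}\partial_{a_{k'}}f_j\,d\pi_{k'}\in\operatorname{span}\{du_i:i\in D\}\qquad(j\in\hat D).$$
These $|D|$ independent vectors span that space, which contains $du_l$.

So $I=[n]$ for every $k$. By Lemma 6, $\nabla_af_j=0$ near $z^0$, and therefore $f_j(u,a)=h_j(u)$ there. In other words, $dh_j\in W_\alpha$ implies that $h_j$ depends locally on $u_{P_\alpha}$ alone.

### D.4 EQUALITY OF THE KERNELS

By property 3, there is now a rectangle $Q\ni z^0$ on which the inputs of each candidate factor are functions of some $z_{S_\alpha}$. For any $x,x'\in\mathbb R^n$, put
$$\Phi(z)=\big[E-\hat E\big](x,z)-\big[E-\hat E\big](x',z)-\lambda(x)+\lambda(x').$$
This is a sum of functions of the $z_{S_\alpha}$ on $Q$, and by (2) it vanishes on $Z$. Lemma 6 makes it vanish on a rectangle $Q'$ that does not depend on $x$ or $x'$. Hence the two densities are proportional, and so equal, for every $z\in Q'$. Since $U$ was arbitrary, the candidate is correct near the logs. ∎

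## E THE TWO CONDITIONS ARE NECESSARY

### E.1 NO SURPLUS

Suppose (3) fails at $\alpha$. Then one of the following holds:

(i) $R_k\subseteq P_\alpha$ for some $k$.

(ii) Some nonempty $B\subseteq A_\alpha$ has a perfect matching with $R(B)\setminus P_\alpha$.

To see this, assume (i) fails. A violating set then meets $A_\alpha$, and its intersection with $A_\alpha$ also violates (3). Take a minimal violating $B\subseteq A_\alpha$. Its nonempty proper subsets satisfy (3). This fact, or the failure of (i) when $|B|=1$, gives $|R(B)\setminus P_\alpha|=|B|$. Hall's theorem gives (ii).

In case (ii), pick any $k\in B$. On a dense open set, $d\pi_B$ and $du_{P_\alpha}$ together span all $du_l$ with $l\in R(B)$. So in both cases, $W_\alpha$ contains $du_{R_k}$ and $d\pi_k$ on a dense open set.

Add $u_{R_k}$ and $a_k$ to the inputs of $\alpha$. For some $i\in C_\alpha$, add to its potential the bounded term
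$$\sin(x_i)\,\sin\big(a_k-\pi_k(u_{R_k})\big).$$
The logs are unchanged, and the spans are unchanged on a dense open set, so this candidate is finest. On $Z$, its value of $\partial_{a_k}\partial_{x_i}\log\hat K$ is wrong by $\cos x_i$.

### E.2 ABSORPTION

Suppose $l$ absorbs $k$. Let $\mathbf e_l$ be the $l$th unit vector, choose $\varepsilon>0$ with $\varepsilon\sup|\nabla\pi_k|<1$, and set
$$h(u)=u+\varepsilon\pi_k(u)\mathbf e_l.$$
This is a diffeomorphism. If $l\in C_\alpha$, then $R_k\subseteq C_\alpha$. So for every $\alpha$, the blocks $x_{C_\alpha}$ and $h(x)_{C_\alpha}$ are related by a diffeomorphism. In learned coordinates $(\hat x,\hat u)$, define
$$\hat\phi_\alpha=\phi_\alpha\big(h^{-1}(\hat x)_{C_\alpha},\ (\hat u-\varepsilon a_k\mathbf e_l)_{P_\alpha},\ a_{A_\alpha}\big),$$
and choose $\hat\phi_0$ so that $\lambda=0$. Since $l\in P_\alpha$ implies $k\in A_\alpha$, this model has the true graph and the true spans. Its kernel is
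$$\hat K(x\mid u,a)=K\big(x\mid u-\varepsilon(a_k-\pi_k(u))\mathbf e_l,\ a\big).$$
It reproduces the logs and is finest. On $Z$, the $a_k$-derivative of its score is wrong by $-\varepsilon\,\partial_{u_l}\nabla_xE$. Since $l$ is an input of some factor, this is a nonzero linear function of the jets of the potentials. It is generically nonzero at any fixed logged point, by Lemma 1. This completes Theorem 1. ∎

### E.3 PROOF OF PROPOSITION 1

Condition on the policy. Adding a fixed function, or composing with a fixed diffeomorphism, turns a perturbed function into a perturbed function. The candidate of Appendix E.2 therefore settles the absorption case.

Suppose instead that (3) fails at $\alpha$. Take a linear policy for which every matchable set has full row rank, and let $D\pi$ be uniformly close to its matrix. Each matchable $T$ extends to a matchable set $T'$ of size $n$. The map $\zeta_{T'}$ is a small Lipschitz perturbation of a linear isomorphism, hence a diffeomorphism of $\mathbb R^n$. If $T\cup\{e\}$ is not matchable, then $d\zeta_e\in\operatorname{span}d\zeta_T$ everywhere. In the coordinates $\zeta_{T'}$, this shows that $\zeta_e=F(\zeta_T)$ for a globally defined smooth $F$.

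The function $z_e-F(z_T)$ vanishes on $Z$ and has nonzero gradient. Its action gradient is nonzero on $Z$, since otherwise the chain rule would make its state gradient zero too.

If $S_\alpha$ is not matchable, choose such $T$ and $e$ inside $S_\alpha$, and add $\sin(x_i)\sin(z_e-F(z_T))$ to $\phi_\alpha$.

If $S_\alpha$ is matchable, cases (i) and (ii) supply $e'\notin S_\alpha$ such that $S_\alpha\cup\{e'\}$ is not matchable. By linear exchange, $T=(S_\alpha\setminus\{e\})\cup\{e'\}$ is matchable for some $e\in S_\alpha$. Replace the argument $z_e$ of $\phi_\alpha$ by $F(z_T)$. This is a diffeomorphic change of arguments, because $\zeta_T$ and $\zeta_{S_\alpha}$ are surjective and are smooth functions of each other.

In both cases the profile and the logs are unchanged, and the action derivative of the score generically changes. For (4), make the same changes to the mean $\mu_\alpha$, omitting $\sin(x_i)$. ∎

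## F THE REMAINING RESULTS

### F.1 PROOF OF THEOREM 2

Lemmas 2, 5, and 6 concern only the input sets and the policy, so they apply here. Condition on a generic policy. Call finitely many states *separated* if every $\zeta_{S_i}$ is injective on them. Every nonempty open set contains arbitrarily many separated rational states.

*The encoder is affine.* At $n+1$ separated states $u^0,\dots,u^n$, the means $\mu^q=\mu(\zeta(u^q))$ are generically affinely independent, by Lemma 1. Let $\hat\mu^q$ be the candidate's means there. Subtracting log densities gives
$$(\mu^q-\mu^0)^\top\Sigma^{-1}x=(\hat\mu^q-\hat\mu^0)^\top\hat\Sigma^{-1}h(x)+\text{const}\qquad(q\in[n]).$$
So $x$ is an affine function of $h(x)$, and $h(x)=Mx+b$ with $M$ invertible. It follows that $\hat\Sigma=M\Sigma M^\top$ and
$$\hat\mu(h(u),a)=M\mu(u,a)+b\quad\text{on }Z.\tag{F.1}$$

*Inputs cannot cancel.* Let $O$ be the dense open set of regular states at which every $\hat W_j$ has locally constant dimension. We claim that, generically, $M_{ji}\ne0$ implies $W_i\subseteq\hat W_j$ on $O$.

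Otherwise the inclusion fails on an open set, and hence at $n^2+1$ separated rational states. At each of them, differentiating (F.1) gives
$$\sum_{i'}M_{ji'}\,\nabla\mu_{i'}^\top D\zeta_{S_{i'}}\in\hat W_j.$$
The space $\hat W_j$ is spanned by selected rows of $M$ and $D\pi$. For fixed $M$, this condition confines the gradients at each state to a proper subspace. Letting $M$ vary over matrices with the stated properties leaves a semialgebraic set of codimension at least one. The gradients have a joint density, and there are countably many choices of states and index sets. The claim follows.

*Selection.* Choose a permutation $\tau$ with $M_{\tau(i)i}\ne0$ for all $i$. The claim gives $|\hat S_{\tau(i)}|\ge|S_i|$. For a candidate with the fewest edges, these are equalities, and $\hat W_{\tau(i)}=W_i$ on $O$. Regularity gives $\hat A_{\tau(i)}\subseteq A_i$.

For $j\in\hat P_{\tau(i)}$, write $h_j=f\circ\zeta_{S_i}$ locally. Every $R_k$ has at least two elements, by (3) and because the $P_i$ cover $[n]$. So every single state variable forms a set in $\mathcal T_k$. The affine function $h_j$ is a sum of functions of single state variables, and Lemma 5 gives $\nabla_af=0$. Thus $h_j$ depends only on $u_{P_i}$, which implies $j\in\tau(P_i)$.

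Comparing sizes gives $\hat P_{\tau(i)}=\tau(P_i)$ and $\hat A_{\tau(i)}=A_i$. Each component of either side of (F.1) is now a sum of functions of the $z_{S_i}$. Lemma 6 extends (F.1) to a neighborhood of $\zeta(O)$. ∎

### F.2 PROOF OF THEOREM 3

The event in Lemma 4 does not depend on the policy. Appendices B.2 and D.1 use only that event and the density of regular states, so they apply to every policy in the statement.

By property 1 of Appendix D.1, $Dh$ is a scaled permutation matrix on a dense set. By continuity and invertibility, this holds everywhere. By connectedness, the permutation is constant. After relabeling, $h_i$ is a scalar diffeomorphism of $u_i$, so read sets are preserved.

Each candidate factor is covered by some true factor $i$ at a regular state. It therefore has the single output $i$ and inputs within $S_i$. Conversely, factor $i$ is covered, so some candidate factor with output $i$ has exactly the inputs $S_i$.

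Thus $E-\hat E=\sum_i\psi_i(x_i,z_{S_i})$ globally. Differentiating (2) gives $\partial_{x_i}\psi_i(x_i,\zeta_{S_i}(u))=\partial_i\lambda(x)$ for all $x$ and $u$. Hence $\nabla_x(E-\hat E-\lambda)=0$ whenever each $z_{S_i}$ lies in the image of $\zeta_{S_i}$, and the kernels agree there. For a regular linear policy, each $\zeta_{S_i}$ is onto. ∎

### F.3 PROOF OF COROLLARY 1

Let $F_1(\theta)$ be the maximum on the right and $F_2(\theta)$ the maximum on the left. Both are continuous and subanalytic on $[0,1]^d$. If $F_1(\theta)=0$, analyticity shows that model $\theta$ reproduces the logged transitions. By Theorem 1(c) and (b), it is correct near the logs. Analyticity then gives $F_2(\theta)=0$.

The Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) states that continuous subanalytic functions on a compact set with $F_1^{-1}(0)\subseteq F_2^{-1}(0)$ satisfy $|F_2|\le C|F_1|^\gamma$ for some $C,\gamma>0$. This is the claim. ∎

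## G RELATED WORK

Latent identification by sparsity uses within-step graphs (Zhang et al., 2024; Li et al., 2025) or lagged and action graphs (Lachapelle et al., 2026). Anonymous (2027) connects this approach to read and effect sets, and our setting and example come from that work. Cheng et al. (2026) identify the latent causes of demonstrated actions, which is the read side of the problem. Our target is the transition at actions outside the logs. In Theorem 2, the affine step follows Khemakhem et al. (2020), and the permutation count is the usual mechanism-sparsity argument.

Identification without excitation has classical precedents when signals are observed and the model structure is given. A sufficiently complex controller can identify a linear plant in closed loop (Gustavsson et al., 1977; Bazanella et al., 2010). Excluded variables underlie the order and rank conditions of Koopmans (1949), and Pfister & Peters (2022) study instruments for unknown sparse linear effects. Condition (3) is in that spirit. Puli et al. (2020) study positivity violations caused by functional confounders.

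Extrapolation over the supports of parent sets appears in Pitis et al. (2022), and Nam et al. (2026) use a related factorization with an oracle state. Theorem 3 reaches that kind of region from video with unknown parents. The impossibility results of Zhang et al. (2026) and Yu (2026) concern unstructured or worst-case classes and are consistent with ours.

The proof tools also have antecedents. Assumption 1 is modeled on prevalence (Hunt et al., 1992), and Lemma 1 is a form of multijet transversality (Golubitsky & Guillemin, 1973). Lemma 3 is an Ore-type construction (Ore, 1933) with control of the symbol. The grid count in Lemma 4 resembles arguments about superpositions of functions (Vitushkin & Khenkin, 1967). The relations in Lemma 5 correspond to abelian relations in web geometry (Pereira & Pirio, 2015) and to concurvity in additive models (Buja et al., 1989).

## H SCOPE OF THE RESULTS

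The results concern population laws. They assume that a frame determines the state, that frames and actions are synchronized, and that transition noise has full support. Static content is omitted. We give no efficient algorithm or sample-size bound, and the constants in Corollary 1 are not explicit.

For smooth models, Theorems 1 and 2 identify responses only near the logs. Identification everywhere uses analyticity or, in Theorem 3, surjectivity. Particular parametric families may be non-generic. For example, Gaussian noise with state-dependent covariance is covered only after a small perturbation.

The equivalence in Theorem 1 concerns finest candidates whose policies are unrestricted. Proposition 1 extends its negative half beyond that criterion for an open set of policies. Additional information, such as sparsity of the candidate's policy or global symmetries of a non-injective policy, may identify more.
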